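# BOOTSTRAPPING MANY REGRESSION CONTRASTS AT ONCE: SHARP GROWTH CONDITIONS FOR SMOOTH, LIGHT-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear model has $n$ observations, $p$ parameters, an arbitrary fixed design, and independent, identically distributed errors. Bickel and Freedman justified the residual bootstrap for one contrast when $p/n\to0$. For the whole least squares vector, they required $p^2/n\to0$ and regular tails.

Here the errors are resampled from a deconvolved estimate of their law. Suppose the error density has $m\ge1$ derivatives, controlled relative to the density, and satisfies an exponential tail condition. Let $T=n/p\to\infty$. The joint law of any $r$ contrasts is then reproduced in the Mallows metric if $r=o((T\log T)^{m+1})$, and in total variation if $r=o((T\log T)^m)$.

For the whole vector, these conditions become $p^{m+2}=o((n\log n)^{m+1})$ and $p^{m+1}=o((n\log n)^m)$. The last two conditions are also necessary, for any method that works uniformly over designs and over the smoothness classes. For a single contrast, finite variance and $p/n\to0$ still suffice.

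KEY WORDS AND PHRASES: *Regression, Bootstrap, Total variation, Mallows metrics, Deconvolution.*

## 1. INTRODUCTION

This paper continues the study begun by Bickel and Freedman (1983), cited below as BF. The question is how many contrasts can be bootstrapped jointly when nothing is assumed about the design. The model is

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p$, and $\beta$ is unknown. About the errors, assume:

> $\varepsilon_1,\dots,\varepsilon_n$ are independent draws from an unknown law $F$ with mean $0$ and variance $\sigma^2\in(0,\infty)$. (1.2)

Put $T=n/p$. Theorem 1.2 of BF covers one contrast, provided $T\to\infty$. The same argument covers $r$ contrasts if $r=o(T)$ and a tail condition holds. At $r=p$, this gives their requirement $p^2/n\to0$.

We show that a modified bootstrap does much better when $F$ has $m\ge 1$ derivatives and light tails, in the sense of (1.5–6) below. With $T\to\infty$, the conditions compare as follows.

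| | BF, Mallows metric | Here, Mallows metric | Here, total variation |
|---|---|---|---|
| $r$ contrasts | $r=o(T)$ | $r=o((T\log T)^{m+1})$ | $r=o((T\log T)^{m})$ |
| Whole vector | $p^2=o(n)$ | $p^{m+2}=o((n\log n)^{m+1})$ | $p^{m+1}=o((n\log n)^{m})$ |

Section 3 shows that, in the worst case over designs and error laws, no method can improve the last two entries of the bottom row. It also shows that smoothness is needed for any gain beyond a logarithmic factor.

### Notation

Write $\hat\beta$ for the least squares estimate, $H$ for the hat matrix, $\Gamma=I-H$, and $s^2=\|\Gamma Y\|^2/(n-p)$. Let $\hat F_n$ be the empirical law of the centered residuals.

A system of $r$ contrasts is a $p\times r$ matrix $c$, normalized so that

$$c^\top(X^\top X)^{-1}c=I_{r\times r}. \tag{1.3}$$

Taking $c=(X^\top X)^{1/2}$ gives the whole vector. The matrix $U=X(X^\top X)^{-1}c$ has orthonormal columns, and

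$$Z=c^\top(\hat\beta-\beta)=U^\top\varepsilon .$$

Let $P=UU^\top$ and $h=\sum_iP_{ii}^2$. Then $h\le\sum_{i,k}P_{ik}^2=r$. Denote the law of $Z$ by $\Psi_c(F)$, and the law of the pivot $Z/s$ by $\Psi^\circ_c(F)$.

The Mallows distance $d_2$ is the least root mean square Euclidean distance over couplings. The total variation distance $d_{TV}$ is the largest difference in the probability of a Borel set. For laws $F,G$ with mean $0$, inequality (1.6) of BF gives

$$d_2[\Psi_c(F),\Psi_c(G)]^2\le r\,d_2(F,G)^2. \tag{1.4}$$

For integers $m\ge0$ and $L\ge1$, let $\mathcal F(m,L)$ consist of the laws with mean $0$ and a positive density $f$, having $m$ continuous derivatives, such that

$$|f^{(k)}(x)|\le L(1+|x|)^Lf(x)\quad\text{for } 1\le k\le m\text{ and all }x, \tag{1.5}$$

$$1-F(x)\le Lf(x)\quad\text{and}\quad F(-x)\le Lf(-x)\quad\text{for }x\ge0. \tag{1.6}$$

These classes are convex and increase with $L$. Normal laws, logistic laws and finite normal mixtures, once centered, belong for every $m$ and a suitable $L$. The letter $C$ stands for constants depending only on $m$ and $L$.

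For laws $F,G$ with positive densities $f,g$, put $u=(f+g)/2$ and

$$\Delta_0=\int\frac{(g-f)^2}{u},\qquad \Delta_1=\int\frac{(G-F)^2}{u}.$$

The first result is a counterpart of (1.4) in total variation. Although $Z$ involves $n$ errors, the bound contains $r$ rather than $n$.

**Theorem 1.1.** *Let $F$ and $G$ have mean $0$ and positive, continuously differentiable densities, each with Fisher information at most $J$. For every design and every $c$ satisfying (1.3):*

(a) $d_{TV}[\Psi_c(F),\Psi_c(G)]^2\le h\Delta_0+2rJ\Delta_1$;

(b) $d_2(F,G)^2\le4\Delta_1$.

*Proof.* Assume $\Delta_1<\infty$. Put $D=G-F$ and $f_t=(1-t)f+tg$. Under $f_t$, the three functions

$$\zeta=D'/f_t,\qquad v=D/f_t,\qquad \rho=f_t'/f_t$$

have mean $0$. For $v$, this holds because $F$ and $G$ have the same mean. Fisher information is convex, so $E\rho^2\le J$. With $\lambda_t=2\min(t,1-t)$, we have $f_t\ge\lambda_tu$. Hence

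$$E\zeta^2\le\Delta_0/\lambda_t,\qquad Ev^2\le\Delta_1/\lambda_t,\qquad \int_0^1\lambda_t^{-1/2}dt=2. \tag{1.7}$$

*Claim (a).* Let $\psi_0$ be smooth with compact support in $R^r$, and $|\psi_0|\le1$. Put $\psi(x)=\psi_0(U^\top x)$, and let $\mu(t)=E\psi(\varepsilon)$ when the errors have density $f_t$. Differentiate in $t$ and integrate by parts:

$$\mu'(t)=-\sum_i\int\partial_i\psi(x)\,D(x_i)\prod_{j\ne i}f_t(x_j)\,dx .$$

The gradient of $\psi$ lies in the column space of $U$, so $\partial_i\psi=\sum_kP_{ik}\partial_k\psi$. Substitute this, and integrate by parts again, now in $x_k$. The boundary terms vanish both times, because $D$ and $f_t$ tend to $0$ at infinity. The result is

$$\mu'(t)=E\Big\{\psi(\varepsilon)\Big[\sum_iP_{ii}\zeta(\varepsilon_i)+\sum_{i\ne k}P_{ik}\,v(\varepsilon_i)\rho(\varepsilon_k)\Big]\Big\}.$$

Inside the bracket, terms that involve different sets of indices are uncorrelated. So the bracket has second moment at most $hE\zeta^2+2r\,Ev^2E\rho^2$. By (1.7),

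$$|\mu(1)-\mu(0)|\le2(h\Delta_0+2rJ\Delta_1)^{1/2}.$$

The total variation distance is half the supremum of the left side over $\psi_0$.

*Claim (b).* Let $x_t(\alpha)$ be the $\alpha$-quantile of $f_t$. Its derivative in $t$ is $-v(x_t(\alpha))$, whose norm in $L_2(d\alpha)$ is $(Ev^2)^{1/2}$. Integrate over $t$, using Minkowski's inequality and (1.7). ∎

It remains to estimate $F$. Each residual is an error blurred by a combination of the other errors. The next lemma, proved in the appendix, arranges for the blur to be small and evenly spread in any design.

**Lemma 1.1.** *Let $T\ge80$. There are disjoint sets of rows $S,S'$, with $|S|\ge n/4$, and an $S\times S'$ matrix $A$, all depending only on $X$, such that $X_S=AX_{S'}$ and*

$$|A_{jl}|\le8/T,\qquad\sum_lA_{jl}^2\le8/T,\qquad\|A\|_{\rm op}\le2 .$$

Fix $m\ge1$. The estimate $\tilde F$ is built in four steps. If $T<80$, simply take $\tilde F=\hat F_n$.

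*Step 1: prediction errors.* For $j\in S$, put

$$e_j=Y_j-\sum_lA_{jl}Y_l=\varepsilon_j-b_j,\qquad\text{where } b_j=\sum_lA_{jl}\varepsilon_l .$$

Put $a_{jk}=\sum_l(-A_{jl})^k$, so $|a_{jk}|\le(8/T)^{k-1}$ for $k\ge2$. If $F$ has cumulants $\kappa_k$, then $e_j$ has cumulants $\kappa_k(1+a_{jk})$.

*Step 2: cumulants.* Let $q=2m+7$ and $\kappa=(\kappa_2,\dots,\kappa_q)$. The average over $j\in S$ of $Ee_j^k$ is a known polynomial $M_k(\kappa)$. It equals $\kappa_k$ times a number in $[0.9,1.1]$, plus a polynomial in the lower cumulants. Define $\hat\kappa$ by solving, in turn,

$$M_k(\hat\kappa)=|S|^{-1}\sum_{j\in S}e_j^k,\qquad k=2,\dots,q .$$

*Step 3: deconvolution.* Let $V$ be the least of $1,2,4,\dots$ that is at least $\hat\kappa_2$, and put

$$\omega^2=T\log T/(100V).$$

Fix a smooth even function $w$ that vanishes off $[-1,1]$ and equals $1$ near $0$. For $z=(z_2,\dots,z_q)$, define

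$$K_j(y;z)=\frac1{2\pi}\int w(t/\omega)\exp\Big\{\mathrm ity-\sum_{k=2}^qz_ka_{jk}\frac{(\mathrm it)^k}{k!}\Big\}dt,$$

$$\hat f(x)=|S|^{-1}\sum_{j\in S}K_j(e_j-x;\hat\kappa).$$

Write $K$ for the kernel obtained at $z=0$. It is even, has integral $1$, and all its moments of positive order vanish.

*Step 4: fitting a law.* Put

$$R=\log^2T,\qquad\theta=T^{-m-2},\qquad\nu=T^{3/4}/n+T^{-m-3/2}.$$

Say that a law $G$ with density $g$ *fits* if

$$\int_{-R}^R\frac{(\hat f-K*g)^2}{g+\theta}<\nu. \tag{1.8}$$

Find the least $L'$ for which some member of $\mathcal F(m,L')$ fits, and let $\check F$ be such a member. The left side of (1.8) is $L_1$-continuous in $g$, so $\check F$ can be chosen measurably from a fixed countable dense subset. Set $\tilde F=\check F$ if $\check F$ exists and $d_2(\check F,\hat F_n)\le1/\log T$. Otherwise, set $\tilde F=\hat F_n$.

To bootstrap, draw $n$ errors from $\tilde F$, add them to $X\hat\beta$, and refit by least squares. Given the data, $c^\top(\hat\beta^*-\hat\beta)$ has law $\Psi_c(\tilde F)$, and $c^\top(\hat\beta^*-\hat\beta)/s^*$ has law $\Psi^\circ_c(\tilde F)$. The procedure uses $m$, but not $L$ or $c$. Here is the main result.

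**Theorem 1.2.** *Assume (1.1–2), fix $m\ge1$ and $L$, and let $T=n/p\to\infty$. With probability tending to $1$, uniformly in $X$, $\beta$ and $F\in\mathcal F(m,L)$, the following two bounds hold simultaneously for all $r\le p$ and all $c$ satisfying (1.3):*

(a) $d_2[\Psi_c(\tilde F),\Psi_c(F)]^2\le C\{r(T\log T)^{-m-1}+T^{-1/5}\}$;

(b) $d_{TV}[\Psi_c(\tilde F),\Psi_c(F)]^2\le C\{r(T\log T)^{-m}+T^{-1/5}\}$, *and the same for the pivotal laws $\Psi_c^\circ$.*

*Moreover:*

(c) *For any fixed $F$ satisfying only (1.2), $d_2(\tilde F,F)\to0$ in probability. Thus the conclusions of Theorem 1.2 of BF hold for this bootstrap under their original hypotheses.*

Two more lemmas are needed. Their proofs are in the appendix.

**Lemma 1.2.** *With probability tending to $1$, uniformly as in Theorem 1.2, $\tilde F\in\mathcal F(m,L)$ and the pair $F,\tilde F$ satisfies*

$$\Delta_k\le C\{(T\log T)^{-m-k}+T^{4/5}/n\},\qquad k=0,1 .$$

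**Lemma 1.3.** *If $m\ge1$, $n>p$ and $F,G\in\mathcal F(m,L)$, then*

$$d_{TV}[\Psi^\circ_c(F),\Psi^\circ_c(G)]\le d_{TV}[\Psi_c(F),\Psi_c(G)]+C\sqrt r\,\{d_2(F,G)+(n-p)^{-1/2}\}.$$

*Proof of Theorem 1.2.* For (a) and (b), work on the event of Lemma 1.2, which does not involve $c$. Note that $rT^{4/5}/n\le T^{-1/5}$.

*Claim (a).* Combine (1.4) with Theorem 1.1(b).

*Claim (b).* Fisher information is bounded on $\mathcal F(m,L)$, by Lemma A.1. So Theorem 1.1(a) gives

$$d_{TV}[\Psi_c(\tilde F),\Psi_c(F)]^2\le C\{h(T\log T)^{-m}+r(T\log T)^{-m-1}+T^{-1/5}\}, \tag{1.9}$$

and $h\le r$. For the pivots, apply Lemma 1.3. Its extra terms are controlled by Theorem 1.1(b) and by $r/(n-p)\le2/T$.

*Claim (c).* By construction, $d_2(\tilde F,\hat F_n)\le1/\log T$. The proof of BF's Theorem 1.2 shows that $d_2(\hat F_n,F)\to0$ in probability. So $d_2(\tilde F,F)\to0$, and (1.4) takes care of single contrasts.

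Now couple the bootstrap errors optimally, coordinate by coordinate, with a fresh sample from $F$. The two values of $s$ differ in mean square by at most $d_2(\tilde F,F)^2$. Since $s\to\sigma$ in probability, the conclusions about $s^*$ and the $t$-statistics follow. ∎

**Corollary 1.1.** *Assume (1.1–2). Fix $m\ge1$ and $L\ge L_0(m)$, where $L_0$ is given by Theorem 3.1. Let $n\to\infty$. The law of $(X^\top X)^{1/2}(\hat\beta-\beta)$ can be estimated consistently, uniformly in $X$, $\beta$ and $F\in\mathcal F(m,L)$:*

(a) *in $d_2$, if and only if* $p^{m+2}=o((n\log n)^{m+1})$;

(b) *in $d_{TV}$, if and only if* $p^{m+1}=o((n\log n)^m)$.

*Whenever this is possible, the bootstrap from $\tilde F$ does it.*

*Proof.* Each condition says that $p(T\log n)^{-k}\to0$, with $k=m+1$ or $k=m$. This forces $T\ge n^{1/(k+2)}$ eventually, so $\log T$ and $\log n$ have the same order. Theorem 1.2 then gives sufficiency. If the condition fails, apply Theorem 3.1 along a subsequence. ∎

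*Notes*

1. Suppose the bound in Theorem 1.2(b) tends to $0$. Then the bootstrap estimates the distribution function of every Borel function of the pivot, uniformly. If that function has a continuous law, the resulting confidence region has asymptotically exact coverage. Scheffé regions and maxima of $t$-statistics are examples.
2. For normal, logistic or finite normal-mixture errors, $m$ may be taken as large as desired. The whole vector can then be bootstrapped in total variation for $p\le n^{1-\delta}$, for any given $\delta>0$.
3. Lemma 1.1 is an existence statement, and Step 4 is a search over a function class. No claim is made about computing time.

Some earlier work should be mentioned. Mammen (1989) treats M-estimates under a bound on the largest leverage, and Mammen (1993) treats contrasts and $F$-statistics. Mammen (1996) shows that bias dominates the empirical process of residuals once $p^2/n\to\infty$. Lopes (2014) and Liang and Ma (2026) allow $p$ proportional to $n$, but for individual contrasts and under structural assumptions on the design.

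Chernozhukov, Chetverikov and Kato (2017) and Fang and Koike (2024) treat rectangles, balls and convex sets in high dimension. They proceed through a normal approximation, which may be false here; see Example 2.1. We know of no earlier result for the whole vector, under arbitrary designs, that goes beyond $p^2/n\to0$.

Several ingredients are borrowed. Resampling from deconvolved prediction errors was proposed by El Karoui and Purdom (2018), for $p$ proportional to $n$. Step 2 follows Anscombe (1961), and Step 3 uses the deconvolution kernel of Stefanski and Carroll (1990). The projection step in Theorem 1.1(a) is in the spirit of the variational formula for Fisher information of Artstein, Ball, Barthe and Naor (2004). Theorem 1.1(b) is a one-dimensional case of the bound of Benamou and Brenier (2000).

## 2. EXAMPLES

The first and third examples are one-way layouts with $p$ cells. The coordinates of $(X^\top X)^{1/2}(\hat\beta-\beta)$ are then the normalized cell means of the errors.

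*Example 2.1. The bootstrap may succeed in total variation while the normal approximation fails completely.* Let half the cells contain one observation each, and divide the other observations evenly among the remaining cells. Let $F$ be logistic and $p\sim n^{0.9}$.

About $p/2$ coordinates are independent logistic variables. So the total variation distance to $N(0,\sigma^2I)$ tends to $1$. The ordinary bootstrap law is discrete, and its distance from the true law equals $1$. For the bootstrap from $\tilde F$ with $m=9$, the distance tends to $0$, since $p^{10}\sim n^9=o((n\log n)^9)$.

*Example 2.2. The ordinary bootstrap cannot reach $p=n^{2/3}$ in $d_2$, whatever the design.* Suppose $F$ has four moments and $p/n\to0$. The variance $\hat\sigma^2$ of $\hat F_n$ is at most $(1-p/n)s^2$, and $s=\sigma+O_P(n^{-1/2})$. Comparing second moments, for $r=p$,

$$d_2[\Psi_c(\hat F_n),\Psi_c(F)]\ge\sqrt p\,(\sigma-\hat\sigma)\ge\frac{\sigma p^{3/2}}{2n}-o_P(1).$$

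So consistency requires $p^3/n^2\to0$. The bootstrap from $\tilde F$ is consistent in $d_2$ at $p\sim n^{2/3}$, already for $F\in\mathcal F(1,L)$.

*Example 2.3. Balance helps.* Suppose all cells have size $T$, and take $r=p$. Then $h=p/T$. For $F\in\mathcal F(m,L)$, the bound (1.9) tends to $0$ whenever $p^{m+2}=O(n^{m+1})$. This is weaker than the condition in Corollary 1.1(b), which is governed by the worst design.

## 3. THE FAILURE OF ALL METHODS

The layout of Example 2.1 turns out to be least favorable. Its single-observation cells make the fine structure of $F$ matter, while its large cells hide that structure. The argument uses oscillating perturbations, as is usual in deconvolution; see Carroll and Hall (1988) and Fan (1991).

**Theorem 3.1.** *For each $m\ge0$ there is an $L_0=L_0(m)$ with the following property. Let $n\to\infty$, with $2\le p\le n$ and $1\le r\le p$. Suppose either*

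(a) $d=d_2$ *and* $\liminf r(T\log n)^{-m-1}>0$, *or*

(b) $d=d_{TV}$ *and* $\liminf r(T\log n)^{-m}>0$.

*Then there are one-way layouts $X$, systems $c$ of $r$ normalized cell means, and a $\delta>0$, such that every estimate $\hat\Psi$ satisfies*

$$\liminf_n\ \sup_\beta\ \sup_{F\in\mathcal F(m,L_0)}\Pr\{d[\hat\Psi,\Psi_c(F)]\ge\delta\}\ge\tfrac12 .$$

*Notes*

1. With $m=0$ and $r=p$, part (a) shows that $p^2=o(n\log n)$ is necessary under the tail condition alone.
2. If $p\le n^{1-\eta}$ for some fixed $\eta>0$, Theorems 1.2 and 3.1 match for every $r$. If $T=n^{o(1)}$ and $r<p$, they differ by the gap between $\log T$ and $\log n$, which is not closed here.
3. The theorem concerns uniform consistency. The two laws in the proof depend on $n$.

*Proof.* Put $r_0=\min(r,\lfloor p/2\rfloor)$, so $r_0\ge r/3$. Give one observation to each of $r_0$ cells. Divide the rest as evenly as possible among the other cells, so no cell has more than $3T$ observations. Let $c$ select $r$ cells, including the first $r_0$.

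In this proof, let $\phi$ be the standard normal density, and put

$$\omega^2=12T\log n,\qquad a=\tfrac12\omega^{-m},\qquad\gamma=e^{-\omega^2/2},$$

$$f_\pm(x)=\phi(x)\,\frac{1\pm a\cos\omega x}{1\pm a\gamma}.$$

These are symmetric densities lying between $\phi/3$ and $3\phi$. Since $a\omega^k\le1/2$ for $k\le m$, the laws $F_\pm$ belong to $\mathcal F(m,L_0)$ for some $L_0$ depending only on $m$.

*The targets are separated.* For large $n$,

$$\int\cos(\omega x)\,(f_+-f_-)\,dx=\frac{a(1-\gamma^2)^2}{1-a^2\gamma^2}\ge\frac a2 .$$

The function $\cos\omega x$ is bounded by $1$ and has Lipschitz constant $\omega$. Therefore

$$d_2(F_+,F_-)\ge a/(2\omega),\qquad d_{TV}(F_+,F_-)\ge a/4 .$$

The second bound makes the Hellinger affinity of $F_+$ and $F_-$ at most $(1-a^2/16)^{1/2}\le e^{-a^2/32}$. The vector $Z$ has $r_0$ coordinates that are independent draws from the error law. Hence

$$d_2[\Psi_c(F_+),\Psi_c(F_-)]^2\ge\frac{r_0a^2}{4\omega^2},\qquad d_{TV}[\Psi_c(F_+),\Psi_c(F_-)]\ge1-e^{-r_0a^2/32}.$$

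Under (a) or (b), the relevant distance is eventually at least some $2\delta>0$.

*The residuals are indistinguishable.* Consider a cell of size $N\le3T$, with residual vector $y$ and mean error $\xi$. For standard normal errors, $\xi$ is $N(0,1/N)$ and independent of $y$. Define the positive, $2\pi$-periodic function

$$g_y(\tau)=\prod_{j=1}^N\{1+a\cos(\omega y_j+\tau)\}.$$

Relative to its law in the normal case, $y$ has density proportional to $E_\xi\,g_y(\omega\xi)$ under $F_+$. Under $F_-$, the density is proportional to $E_\xi\,g_y(\omega\xi+\pi)$.

Modulo $2\pi$, the variable $\omega\xi$ has density

$$\frac1{2\pi}\Big\{1+2\sum_{k\ge1}e^{-k^2\omega^2/(2N)}\cos k\tau\Big\}.$$

Since $\omega^2/(2N)\ge2\log n$, this is uniform up to a factor $1\pm4n^{-2}$. So both expectations equal the mean of $g_y$ over a period, up to that factor. After normalization, the two laws of $y$ are within $O(n^{-2})$ in total variation. The cells are independent, so the two laws of $\Gamma\varepsilon$ are within $O(1/n)$.

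*Conclusion.* Give $\beta$ the prior $N(0,t^2I)$. The data are equivalent to the pair

$$\big(\Gamma\varepsilon,\ \beta+(X^\top X)^{-1}X^\top\varepsilon\big).$$

For fixed $n$, as $t\to\infty$, the total variation distance between the law of this pair and that of $(\Gamma\varepsilon,\beta)$ tends to $0$. So for large $t$, the marginal laws of $Y$ under $F_+$ and $F_-$ are within $O(1/n)$.

The two events $d[\hat\Psi,\Psi_c(F_\pm)]<\delta$ are disjoint. The two error probabilities, averaged over the prior, therefore add up to at least $1-O(1/n)$. ∎

## APPENDIX

### Lemma 1.1

Two published results are used.

*Cohen et al. (2015, Lemma 1).* For any $n\times p$ matrix $X$ and any $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $p/\alpha$ of them different from $1$, such that every leverage of $WX$ is at most $\alpha$.

*Marcus, Spielman and Srivastava (2015, Corollary 1.5, with two parts).* Suppose $\sum_jo_jo_j^\top=I$ and $\|o_j\|^2\le\alpha$ for all $j$. Then the indices can be split into two parts so that, on each part, $\|\sum o_jo_j^\top\|_{\rm op}\le(2^{-1/2}+\alpha^{1/2})^2$.

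*Proof of Lemma 1.1.* Take $\alpha=2/T$ in the first result. At least $n/2$ weights equal $1$. Write $WX=OB$, where the columns of $O$ are an orthonormal basis for the column space of $WX$. The rows $o_j^\top$ of $O$ satisfy $\|o_j\|^2\le2/T$.

Apply the second result. Since $T\ge80$, the sum over each part is at most $\frac34I$, and hence at least $\frac14I$. One part contains at least $n/4$ rows of weight $1$. Let $S$ be the set of those rows, and let $S'$ be the other part. Put

$$M=O_{S'}^\top O_{S'},\qquad A=O_SM^{-1}O_{S'}^\top W_{S'}.$$

Then $AX_{S'}=O_SB=X_S$. Since $\|M^{-1}\|_{\rm op}\le4$,

$$|A_{jl}|\le|o_j^\top M^{-1}o_l|\le8/T,\qquad\sum_lA_{jl}^2\le o_j^\top M^{-1}o_j\le8/T .$$

Finally, $\|A\|_{\rm op}^2\le\|O_SM^{-1}O_S^\top\|_{\rm op}\le4$. ∎

### Lemma 1.2

From here on, $m\ge1$. In this subsection, $T$ exceeds a constant depending on $m$ and $L$. All $O_P$ statements are uniform in $X$, $\beta$ and $F\in\mathcal F(m,L)$.

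**Lemma A.1.** *Let $F\in\mathcal F(m,L)$.*

1. *$\Pr(|\varepsilon_1|>x)\le e^{-x/L}$. The Fisher information is at most $C$, and $1/C\le\sigma^2\le2L^2$. Also $|f^{(k)}(x)|\le Ce^{-|x|/(3L)}$ for $0\le k\le m$.*
2. *For continuously differentiable $\psi$ on $R^n$, $\operatorname{Var}\psi(\varepsilon)\le4L^2E\|\nabla\psi(\varepsilon)\|^2$.*
3. *If $|x|\le R$, $|y|\le2T^{-1/4}$ and $0\le k\le m$, then $|f^{(k)}(x+y)|\le C(1+|x|)^Lf(x)$.*

*Proof.* (1) Integrate the differential inequalities (1.6) to get the tail bound. This bounds all moments, and then (1.5) bounds the Fisher information. The lower bound on $\sigma^2$ is the Cramér–Rao inequality. For $x\ge0$, the Cauchy–Schwarz inequality gives

$$f(x)\le\int_x^\infty|f'|\le C(1-F(x))^{1/2}.$$

The negative half-line is similar. Use (1.5) for the derivatives.

(2) This is the Hardy inequality argument; see Muckenhoupt (1972). In one dimension, suppose $\psi(0)=0$ and $\psi'$ has compact support. Then

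$$\int_0^\infty\psi^2f=\int_0^\infty2\psi\psi'(1-F)\le2L\Big(\int_0^\infty\psi^2f\Big)^{1/2}\Big(\int_0^\infty\psi'^2f\Big)^{1/2}.$$

Treat the negative half-line in the same way, and remove the support condition by approximation. The Efron–Stein inequality extends the bound to $n$ dimensions.

(3) On $[-R-1,R+1]$, we have $|(\log f)'|\le L(R+2)^L=o(T^{1/4})$. So $f(x+y)\le2f(x)$, and (1.5) gives the rest. ∎

**Lemma A.2.** *With probability tending to $1$, $V\le8L^2$ and the true law $F$ fits.*

*Proof. The cumulants.* The linear map $\varepsilon\mapsto(e_j)_{j\in S}$ has norm at most $\sqrt5$, and the $e_j$ have bounded moments. By Lemma A.1(2), each sample moment in Step 2 has variance at most $C/n$. The inverse of the map $(M_2,\dots,M_q)$ is a polynomial map with bounded coefficients. Therefore

$$\|\hat\kappa-\kappa\|=O_P(n^{-1/2}). \tag{A.1}$$

So with probability tending to $1$, we have $\sigma^2/2\le V\le8L^2$, and $\hat\kappa$ lies in the convex set

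$$\mathcal Z_V=\{z:\|z-\kappa\|\le1,\ 0\le z_2\le2V\},$$

which also contains $\kappa$. Only boundedly many values of $V$ are possible. It is thus enough to fix a nonrandom $V$ in this range, and to bound the left side of (1.8) on the event $\hat\kappa\in\mathcal Z_V$. Note that $\omega^2$ has exact order $T\log T$.

*The kernels.* Put $\Lambda(y)=\omega(1+\omega|y|)^{-4m-9}$. We claim that, for $z\in\mathcal Z_V$,

$$|K_j(y;z)|+\|\nabla_zK_j(y;z)\|\le CT^{1/10}\Lambda(y). \tag{A.2}$$

Substitute $t=\omega\tau$ in the definition of $K_j$, so $|\tau|\le1$. In the sum over $k$, the term $k=2$ has modulus at most $8V\omega^2/T=0.08\log T$. The terms with $k\ge3$ are $O(\omega^kT^{1-k})=o(1)$.

As a polynomial in $\tau$, the sum has coefficients that are $O(\log T)$, and so do its derivatives in $z$. Thus any fixed number of differentiations in $\tau$ or $z$ costs only a power of $\log T$. Integrating by parts $4m+9$ times proves (A.2).

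*Local averages.* We have $\int\Lambda\le C$, and the mass of $\Lambda$ outside $[-T^{-1/4},T^{-1/4}]$ is at most $C\theta$. By the Marcinkiewicz–Zygmund inequality, $Eb_j^{2k}\le CT^{-k}$ for $k=4m+8$. Hence

$$\Pr(|b_j|>T^{-1/4})\le C\theta^2 .$$

For $|x|\le R$, define

$$B_j(x)=\int\Lambda(y)\,(f+|f'|)(x+b_j+y)\,dy .$$

This is always at most $C$. When $|b_j|\le T^{-1/4}$, it is at most $CR^L(f(x)+\theta)$, by Lemma A.1(3). Therefore

$$EB_j(x)^2\le CR^{2L}(f(x)+\theta)^2. \tag{A.3}$$

Since $\Lambda\le\omega$, and $\varepsilon_j$ is independent of $b_j$, it follows that

$$E\Lambda(e_j-x)^2\le\omega EB_j(x)\le C\omega R^L(f(x)+\theta). \tag{A.4}$$

Let $\hat f_0$ be $\hat f$ with $\kappa$ in place of $\hat\kappa$. There are three errors to bound.

*Bias.* Let $\varphi$ be the characteristic function of $F$. Then $EK_j(e_j-x;\kappa)$ equals

$$\frac1{2\pi}\int e^{-\mathrm itx}\varphi(t)w(t/\omega)\exp\Big\{\sum_l\log\varphi(-A_{jl}t)-\sum_{k=2}^q\kappa_ka_{jk}\frac{(\mathrm it)^k}{k!}\Big\}dt .$$

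Here $|A_{jl}t|\le8\omega/T\to0$. By Taylor's theorem, the expression in braces has modulus at most

$$C\sum_l|A_{jl}t|^{q+1}\le C\omega^{q+1}T^{-q}.$$

Without the exponential factor, the integral is $(K*f)(x)$. Since $q=2m+7$,

$$|E\hat f_0-K*f|\le C\omega^{q+2}T^{-q}\le\theta .$$

*Variance.* Given $\varepsilon_{S'}$, the $e_j$ are independent. By (A.2) and (A.4), the conditional variance of $\hat f_0(x)$ has expectation at most $CT^{1/5}\omega R^L(f(x)+\theta)/n$.

The conditional mean is

$$|S|^{-1}\sum_j\int K_j(y;\kappa)f(x+b_j+y)\,dy .$$

Its gradient in $\varepsilon_{S'}$ has the form $|S|^{-1}A^\top v$, where $|v_j|\le CT^{1/10}B_j(x)$. By Lemma A.1(2) and (A.3), its variance is at most $CT^{1/5}R^{2L}(f(x)+\theta)^2/n$. Since $f$ is bounded,

$$\operatorname{Var}\hat f_0(x)\le CT^{1/5}\omega R^{2L}(f(x)+\theta)/n .$$

*Estimating $\kappa$.* By (A.2), on the event $\hat\kappa\in\mathcal Z_V$,

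$$|\hat f(x)-\hat f_0(x)|\le CT^{1/10}\|\hat\kappa-\kappa\|\cdot|S|^{-1}\sum_j\Lambda(e_j-x).$$

The first random factor is controlled by (A.1). The second has mean square bounded as in (A.4).

Square the three errors, divide by $f+\theta$, and integrate over $[-R,R]$. By Markov's inequality, the left side of (1.8) at $g=f$ is

$$O_P\big(R\theta+T^{1/5}\omega R^{2L+1}/n\big).$$

This is $o_P(\nu)$, because $T^{1/5}\omega$ is at most $T^{7/10}(\log T)^{1/2}$. ∎

**Lemma A.3.** *Suppose $V\le8L^2$, and $F,G\in\mathcal F(m,L)$ both fit. Then*

$$\Delta_k\le C\{(T\log T)^{-m-k}+T^{4/5}/n\},\qquad k=0,1.$$

*Proof.* Put $D=G-F$ and $\bar D=K*D$. The density $u=(f+g)/2$ belongs to $\mathcal F(m,L)$. Also $|D'|\le2u$, and $|D|\le2Lu$ by (1.6).

Expand $D$ and $D'$ by Taylor's theorem, with remainder in terms of $D^{(m+1)}$. The moments of $K$ vanish, so only the remainder contributes to $\bar D-D$ and $\bar D'-D'$. For increments at most $T^{-1/4}$, bound $D^{(m+1)}$ by Lemma A.1(3). For larger increments, use Lemma A.1(1) and the rapid decay of $K$. This gives, for $|x|\le R$,

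$$\begin{aligned}|D'-\bar D'|&\le C\omega^{-m}(1+|x|)^Lu+C\theta,\\ |D-\bar D|&\le C\omega^{-m-1}(1+|x|)^Lu+C\theta.\end{aligned} \tag{A.5}$$

Both laws fit, and $u+\theta$ is at least half of $f+\theta$ and of $g+\theta$. So

$$\int_{-R}^R\frac{\bar D'^2}{u+\theta}\le8\nu. \tag{A.6}$$

For $0\le x\le R$, the Cauchy–Schwarz inequality and (1.6) give

$$|\bar D(x)-\bar D(R)|^2\le8\nu\int_x^R(u+\theta)\le8\nu(L+R)(u(x)+\theta).$$

By (A.5) and Lemma A.1(1), $|\bar D(R)|\le C\theta$. The interval $[-R,0]$ is treated in the same way. Thus

$$\int_{-R}^R\frac{\bar D^2}{u+\theta}\le CR^2\nu. \tag{A.7}$$

Now split the integrals defining $\Delta_0$ and $\Delta_1$. On the set where $|x|>R$ or $u<\theta$, both integrands are at most $4L^2u$. The integral of $u$ over this set is at most $e^{-R/L}+2R\theta\le\nu$. Elsewhere $u\ge(u+\theta)/2$, and (A.5–7) apply. Since $u$ has bounded moments,

$$\Delta_k\le C(\omega^{-2m-2k}+R^2\nu).$$

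Finally, $R^2\nu\le T^{4/5}/n+(T\log T)^{-m-1}$ for large $T$. ∎

*Proof of Lemma 1.2.* On the event of Lemma A.2, the true law fits. So $\check F$ exists, $L'\le L$, and $\check F\in\mathcal F(m,L)$. Lemma A.3 gives the required bounds for the pair $F,\check F$.

It remains to check that $\tilde F=\check F$. By Theorem 1.1(b) and $n\ge T$, we have $d_2(\check F,F)\le CT^{-1/10}$. Let $F_n$ be the empirical law of the errors. Then

$$E\,d_2(\hat F_n,F_n)^2\le\sigma^2(p+1)/n,\qquad E\,d_2(F_n,F)^2\le Cn^{-1/2}.$$

The first bound is Lemma 2.2 of Freedman (1981). The second is Theorem 1 of Fournier and Guillin (2015), for laws on the line with bounded fifth moment. Hence $d_2(\check F,\hat F_n)=O_P(T^{-1/10})$, which is below $1/\log T$ with probability tending to $1$. ∎

### Lemma 1.3

*Proof.* First we show that, for any positive function $\lambda$ of $\Gamma\varepsilon$,

$$d_{TV}(\text{law of }\lambda Z,\ \text{law of }Z)\le C\sqrt r\,(E\log^2\lambda)^{1/2}. \tag{A.8}$$

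Condition on $y=(I-P)\varepsilon$. This determines $\Gamma\varepsilon=\Gamma y$, and hence $\lambda$. The conditional density $\pi(z)$ of $Z$ is proportional to $\prod_if(y_i+(Uz)_i)$.

The density of $e^\tau Z$ is $e^{-r\tau}\pi(e^{-\tau}z)$. For every $\tau$, its derivative in $\tau$ has $L_1$-norm

$$\int|r\pi+z\cdot\nabla\pi|=E\{|r+\varepsilon^\top P\rho(\varepsilon)|\mid y\},$$

where $\rho=f'/f$ acts coordinatewise. Integrate over $\tau$ from $0$ to $\log\lambda$, and average over $y$. The left side of (A.8) is then at most $\frac12E\{|\log\lambda|\,|r+\varepsilon^\top P\rho(\varepsilon)|\}$. Now

$$r+\varepsilon^\top P\rho(\varepsilon)=\sum_iP_{ii}\{1+\varepsilon_i\rho(\varepsilon_i)\}+\sum_{i\ne k}P_{ik}\,\varepsilon_i\rho(\varepsilon_k).$$

Each of $\varepsilon_1$, $\rho(\varepsilon_1)$ and $1+\varepsilon_1\rho(\varepsilon_1)$ has mean $0$ and variance at most $C$. As in the proof of Theorem 1.1, the sum has second moment at most $Cr$. The Cauchy–Schwarz inequality gives (A.8).

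Next, $Es^2=\sigma^2$, and $\operatorname{Var}s^2\le C/(n-p)$ by Lemma A.1(2). Take $\lambda=\sigma/s$ when $|s^2-\sigma^2|\le\sigma^2/2$, and $\lambda=1$ otherwise. The exceptional event has probability at most $C/(n-p)$, and $E\log^2\lambda\le C/(n-p)$. So the laws of $Z/s$ and $Z/\sigma$ are within $C\sqrt{r/(n-p)}$ in total variation. The same holds under $G$.

Finally, $|\sigma_F-\sigma_G|\le d_2(F,G)$, and both standard deviations are bounded below. Apply (A.8) under $G$, with the constant $\lambda=\sigma_G/\sigma_F$. The laws of $Z/\sigma_G$ and $Z/\sigma_F$ are then within $C\sqrt r\,d_2(F,G)$. Dividing $Z$ by the constant $\sigma_F$ under both $F$ and $G$ does not change their total variation distance. The triangle inequality completes the proof. ∎
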